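# THE PRICE OF STRONG POINTWISE CONSISTENCY FOR AUTOMATIC KERNEL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

We study kernel estimates on $\mathbb R^d$ with one data-dependent smoothing factor. The kernel is a fixed bounded Riemann integrable density with compact support, mean zero and bounded variation. Suppose that the estimate converges almost surely, almost everywhere, for every density. We show that if $r_n=o((\log\log n)^{2/(d+4)})$, its mean $L_1$ error cannot be within a factor $O(r_n)$ of that of the best smoothing factor for every density. The order $(\log\log n)^{2/(d+4)}$ is attained. For densities with $\int f(\log\log(16+f))^\beta<\infty$, $0\le\beta\le1/2$, the exact exponent is $(2-4\beta)/(d+4)$. The best smoothing factor itself yields almost sure convergence, almost everywhere, for every density.

*Key words and phrases.* Automatic kernel estimates, bandwidth selection, strong consistency, $L_1$ error, lower bounds.

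## 1. Introduction

A smoothing factor computed from the data should make the estimate converge, and should make its error comparable with the smallest one available. Each goal can be met for all densities. We show that they cannot both be met, and we find the exact order of the loss.

Let $X_1,X_2,\dots$ be independent with density $f$ on $\mathbb R^d$. Put $K_h(x)=h^{-d}K(x/h)$ and

$$f_{nh}(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i).\tag{1}$$

Following Devroye and Penrod (1984), we call $f_n=f_{nH_n}$ an *automatic kernel estimate* if $H_n$ is a positive Borel function of $X_1,\dots,X_n$. The same $H_n$ is used at every $x$. We call $f_n$ *strongly consistent at $f$* if $f_n(x)\to f(x)$ almost surely for almost all $x$. For bounded Riemann integrable kernels with compact support, their Theorem 2B gives strong consistency whenever

$$H_n\to0\quad\text{and}\quad nH_n^d/\log\log n\to\infty\quad\text{almost surely.}\tag{2}$$

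Extending Deheuvels (1974), they also proved that (2) is necessary for deterministic smoothing factors, under a mild monotonicity condition. This does not say whether an efficient data-based rule can satisfy (2), or can achieve strong consistency without it.

Let $\|\cdot\|$ be the $L_1$ norm and $|\cdot|$ the maximum norm on $\mathbb R^d$. We assume throughout:

**(K)** *$K$ is a bounded Riemann integrable density vanishing outside $[-1,1]^d$, $\int xK(x)\,dx=0$, and $\|K(\cdot+y)-K\|\le C|y|$ for some $C$ and all $y$.*

The uniform and Epanechnikov kernels qualify. Write

$$e_n(h)=E\|f_{nh}-f\|,\qquad e_n^*=\inf_{h>0}e_n(h),\qquad \ell(t)=\log\log(16+t),$$

$$\mathcal F_\beta=\Big\{f:\int f\,\ell(f)^\beta<\infty\Big\},\qquad \rho_n(\beta)=\ell(n)^{(2-4\beta)/(d+4)}.$$

Note that $\mathcal F_0$ consists of all densities.

**THEOREM 1.** *Assume* (K). *Let $0\le\beta<1/2$ and $0<r_n=o(\rho_n(\beta))$. For every automatic kernel estimate there is an infinitely differentiable density $f\in\mathcal F_\beta$ for which at least one of the following holds.*

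A. $\limsup_{n\to\infty}E\|f_n-f\|/(r_ne_n^*)=\infty$.

B. *$P(f_n(x)=0\text{ infinitely often})=1$ for almost all $x$ with $f(x)>0$.*

*The same is true for $f_n=f_{n'H_n}$, where $n'$ depends on $n$ only and $n/2\le n'\le n$ for large $n$.*

**THEOREM 2.** *Assume* (K), *and let $0\le\beta\le1/2$. There is an automatic kernel estimate with the following properties.*

A. *For every density $f$, $\limsup_{n\to\infty}E\|f_n-f\|/(\rho_n(\beta)e_n^*)\le C$, where $C$ depends on $K$ and $d$ only.*

B. *It is strongly consistent at every $f\in\mathcal F_\beta$.*

C. *If $\beta=0$, it satisfies* (2) *for every $f$.*

Thus, for $0\le\beta\le1/2$ and $\gamma\ge0$, an automatic estimate can be strongly consistent with $E\|f_n-f\|=O(\ell(n)^\gamma e_n^*)$ at every $f\in\mathcal F_\beta$ if and only if

$$\gamma\ge\frac{2-4\beta}{d+4}.$$

On the line, with no assumption on $f$, the price is $(\log\log n)^{2/5}$. Part C shows that no weakening of (2) can reduce the order of this price.

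The price is paid for not knowing $f$, as the next result shows.

**THEOREM 3.** *Assume* (K), *and let $f$ be any density. Let $H_n$, which may now depend on $f$, satisfy one of the following for large $n$.*

A. *$H_n$ is deterministic and $e_n(H_n)\le e_n^*+(\log n)^{-2}$.*

B. $\|f_{nH_n}-f\|\le\inf_{h>0}\|f_{nh}-f\|+(\log n)^{-2}$.

*Then $f_{nH_n}$ is strongly consistent at $f$.*

The closest positive result is due to Devroye and Lugosi (1996, 1997). Under regularity conditions on the kernel, their smoothing factors satisfy

$$\limsup_{n\to\infty}E\|f_n-f\|/e_n^*\le3\quad\text{for every }f.\tag{3}$$

Goldenshluger and Lepski (2011) give oracle inequalities in $L_s$. Einmahl and Mason (2005) give almost sure rates, uniformly over a range of smoothing factors, for bounded densities. These results do not decide whether (3) is compatible with strong consistency at every $f$. Conflicts between global and pointwise minimax *rates* over Besov classes were found by Cai, Low and Zhao (2007). In Theorem 1 it is pointwise convergence itself that fails, at one fixed density. We know of no earlier lower bound for the cost of strong consistency. The theorems make no claim about smoothing factors that vary with $x$, or about signed kernels.

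The idea of Theorem 1 is as follows. In a region of small mass, the density oscillates on many successive scales. Resolving one scale brings a large gain only if no finer oscillations follow. We arrange that the data cannot reveal whether any do. An efficient rule must therefore resolve every scale as early as it can. Each time, it undersmooths everywhere else, and after enough repetitions almost every point has met an empty window.

The finer scales are hidden by matching moments, as in Lepski, Nemirovski and Spokoiny (1999), Wu and Yang (2016), and Canonne, Jain, Kamath and Li (2021).

## 2. Applications

**1. *Minimum distance smoothing factors.*** Take $r_n=1$ in Theorem 1. Any automatic estimate that satisfies (3), with a kernel satisfying (K), must obey alternative B. Thus, for some $C^\infty$ density, it almost surely fails to converge to $f(x)$ at almost every $x$ with $f(x)>0$. This applies to the estimates of Devroye and Lugosi, also when up to half of the sample is held out of the kernel average. Replacing 3 by any finite constant depending on $f$ does not help.

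**2. *An estimate attaining the bound.*** The estimate of Theorem 2 is built in two steps. For large $n$, let

$$\mathcal G_n=\{n^{-1/d}e^{i/n}:i=0,1,\dots\}\cap(0,1],\qquad n'=\lfloor n/2\rfloor.$$

Let $\mathcal A$ consist of the sets $\{f_{n'h}>f_{n'h'}\}$ with $h,h'\in\mathcal G_n$. Let $\mu'$ be the empirical measure of $X_{n'+1},\dots,X_n$. Take $G$ to be the smallest minimizer over $\mathcal G_n$ of

$$\max_{A\in\mathcal A}\Big|\int_Af_{n'h}-\mu'(A)\Big|.$$

This is the method of Yatracos (1985). If $\mu$ is the measure with density $f$, it satisfies (Devroye and Lugosi, 2001, Chapter 6)

$$\|f_{n'G}-f\|\le3\min_{h\in\mathcal G_n}\|f_{n'h}-f\|+4\max_{A\in\mathcal A}|\mu'(A)-\mu(A)|.\tag{4}$$

Next we enlarge $G$, in the manner of Lepski (1990). Put $C_0=4^d\sup K$, $C_*=4C_0+6+2^{d+3}$, and

$$S_n(h)=\frac1n\int\Big(\sum_{i=1}^nK_h(x-X_i)^2\Big)^{1/2}dx.$$

Let $H_n$ be the largest $h\in\mathcal G_n$ such that $h\ge G$, $nh^d\le(\log n)^2$ and

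$$\|f_{nh}-f_{nG}\|\le S_n(G)\big[C_*+\ell(n)^{1/2-\beta}(G/h)^{d/2}\big].\tag{5}$$

If there is no such $h$, let $H_n=G$. For $\beta=1/2$, this estimate is asymptotically within a constant factor of $e_n^*$ for all densities. It is strongly consistent whenever $\int f\sqrt{\ell(f)}<\infty$.

**3. *The $L_1$-optimal smoothing factor.*** Devroye and Penrod proposed the mean $L_1$ error as a criterion for choosing $h$. By Theorem 3, its exact minimizer enjoys the pointwise conclusion of their Theorem 2B for all $f$. The proof does not verify (2). It uses the weaker summability condition of Lemma 4.

## 3. Proofs

Except in Lemma 6, $C$ denotes constants depending only on $K$ and $d$, and $c$ denotes positive constants that may also depend on $f$. How large $n$ must be may depend on $f$. Put

$$J_n(h)=\|f_{nh}-f\|,\qquad V_n(h)=\|f_{nh}-f*K_h\|,\qquad b(h)=\|f*K_h-f\|,$$

and let $v_n=EV_n$, $s_n=ES_n$, $\eta_n=n^{-9/20}$. Jensen's inequality and the triangle inequality give $b\le e_n\le b+v_n$ and $v_n\le2e_n$. Jensen's inequality also shows that $e_n(h)$ is nonincreasing and $nv_n(h)$ is nondecreasing in $n$. Finally, $e_n^*\to0$ by Theorem 2A of Devroye and Penrod (1984).

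**LEMMA 1.** (The size of the error.) *For all $h>0$ and $\lambda\ge1$:*

(i) *$v_n(h)\le2s_n(h)$ and $s_n(h)\le6e_n(h)+2n^{-1/2}$.*

(ii) $s_n(h)\ge\int\big(1+n\mu(x+[-2h,2h]^d)\big)^{-1/2}f(x)\,dx\ge c(1+nh^d)^{-1/2}$.

(iii) $s_n(\lambda h)\le C_0s_n(h)$.

(iv) *For large $n$, $e_n(h)\ge c\big(\min(h^2,1)+(1+nh^d)^{-1/2}\big)$ for all $h$.*

*In particular, for large $n$ we have $e_n^*\ge cn^{-2/5}$ and $s_n\le7e_n$, and the infimum defining $e_n^*$ may be restricted to $[n^{-1/d},1]$. Also, $\eta_n=o(e_n^*)$.*

PROOF. Let $r=E\|n^{-1}\sum\varepsilon_iK_h(\cdot-X_i)\|$, with independent random signs $\varepsilon_i$. Khintchine's inequality gives $s_n/\sqrt2\le r\le s_n$. Symmetrization gives $v_n\le2r$ and $r\le2v_n+n^{-1/2}$. This proves (i).

Let $N_i$ be the number of observations within $2h$ of $X_i$. At a point $x$ with $K_h(x-X_i)>0$, at most $N_i$ terms of (1) are nonzero. The Cauchy–Schwarz inequality therefore gives $S_n(h)\ge n^{-1}\sum_iN_i^{-1/2}$. Jensen's inequality yields the first bound in (ii). The second follows because $\sup_hh^{-d}\mu(x+[-2h,2h]^d)<\infty$ for almost all $x$.

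If $U$ is the uniform density on $[-2\lambda h,2\lambda h]^d$, then $K_{\lambda h}\le C_0K_h*U$. Minkowski's inequality gives (iii).

Let $\psi$ be the characteristic function of $f$, and fix $t\ne0$ with $\psi(t)\ne0$. Then

$$b(h)\ge|\psi(t)|\int(1-\cos(ht\cdot x))K(x)\,dx\ge c\min(h^2,1).\tag{6}$$

Moreover, $\min(h^2,1)+(1+nh^d)^{-1/2}\ge n^{-2/5}/2$ for all $h$. Hence (i), (ii) and (6) imply (iv). The last assertions follow from (i), (iv) and $e_n^*\to0$. ∎

The next lemma is a case of the comparison method of Shapiro (1968).

**LEMMA 2.** (Growth of the bias.) *For $\lambda\ge1$, $b(\lambda h)\le C\lambda^2b(h)$. Consequently, for large $n$, $e_n(\lambda h)\le C\lambda^2e_n(h)$.*

PROOF. Let $q(t)=\frac12\int(t\cdot x)^2K(x)\,dx$. Let $\Gamma$ be the usual fundamental solution of the elliptic operator with symbol $q$. The function $u=\Gamma-\Gamma*K$ is locally integrable. It is $O(|x|^{-d-1})$ at infinity, since the Taylor terms of orders one and two vanish. Thus $u\in L_1$ and $q\hat u=1-\hat K$, so that $\hat u(0)=1$.

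The measure $\sigma=\delta_0+u-K$ has Fourier transform $(1-\hat K)(1+q)/q$. This function has no zeros and tends to 1 at infinity. By Wiener's lemma, $\sigma$ has a convolution inverse of finite norm. Now

$$1-\hat K(\lambda t)=\frac{\hat\sigma(\lambda t)}{\hat\sigma(t)}\Big(1+\frac{\lambda^2-1}{1+\lambda^2q(t)}\Big)(1-\hat K(t)),$$

and $1/(1+\lambda^2q)$ is a characteristic function. So $\delta_0-K_\lambda$ is the convolution of $\delta_0-K$ with a measure of norm at most $C\lambda^2$. Rescale and convolve with $f$. The second assertion follows from Lemma 1. ∎

**LEMMA 3.** (Concentration.) *The functions $J_n,V_n,S_n$ are $C$-Lipschitz in $\log h$. With probability $1-O(n^{-2})$, all three are within $\eta_n$ of their means for every $h\in[n^{-2},1]$.*

PROOF. Mollifying $K$ and differentiating in $h$, we obtain from (K) that $\|K_h-K_{h'}\|\le C|\log(h/h')|$. This gives the first assertion. Changing one observation changes each function by at most $2/n$. By McDiarmid's (1989) inequality, a deviation of $\eta_n/2$ at a fixed $h$ has probability at most $2\exp(-n\eta_n^2/8)$. Take a union bound over a grid of mesh $1/n$ in $\log h$. ∎

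**LEMMA 4.** (A sufficient condition for strong consistency.) *Let $\mathcal H_n\subset(0,\infty)$ be nonempty deterministic sets with $\sup\mathcal H_n\to0$, and put*

$$m_k=\inf\{nh^d:h\in\mathcal H_n,\ 2^k\le n<2^{k+1}\}.$$

*Suppose that $\sum_ke^{-\varepsilon m_k}<\infty$ for every $\varepsilon>0$. If almost surely $H_n\in\mathcal H_n$ for large $n$, then $f_{nH_n}$ is strongly consistent at $f$.*

PROOF. We follow the proof of Theorem 1B of Devroye and Penrod (1984). Their Lemmas 2 and 4 give the following. If $x$ is a Lebesgue point, $\varepsilon>0$, $h_n'\le h_n''\downarrow0$ and $nh_n'^d\to\infty$, then for some $a_1,a_2>0$ and all large $n$,

$$P\Big(\sup_{h_n'\le h\le h_n''}|f_{nh}(x)-f(x)|>\varepsilon\Big)\le a_1\exp(-a_2nh_n'^d).$$

Define $nh_n'^d=\frac12\min(k,m_{k-1},m_k,m_{k+1})$ for $2^k\le n<2^{k+1}$, and $h_n''=\sup_{j\ge n/2}\max(h_j',\sup\mathcal H_j)$. The bound is summable along $n_i=\lceil(1+\delta)^i\rceil$, for each $0<\delta<1/2$. So the supremum tends to zero almost surely along this subsequence.

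For large $i$ and $n_i\le n\le n_{i+1}$, the set $\mathcal H_n$ lies in $[h_j',h_j'']$ for both $j=n_i$ and $j=n_{i+1}$. Also, $n_if_{n_ih}\le nf_{nh}\le n_{i+1}f_{n_{i+1}h}$. Let $\delta\downarrow0$ along a sequence. ∎

**LEMMA 5.** (Matching moments.) *For every integer $L\ge2$, there are finitely supported probability measures $\nu_0,\nu_1$ on $[-1,8^L-1]$ with the same first $L$ moments, such that*

$$\int|z|\,d\nu_0\le2^{-L},\qquad1\le\int|z|\,d\nu_1\le1+2^{-L}.$$

PROOF. Let $T=4^L$, and take the $L+2$ nodes $-1,0,1,T,2T,\dots,(L-1)T$. Give the node $z$ a weight $c_z$ proportional to $\prod_{z'\ne z}(z-z')^{-1}$, normalized by $c_0=-1$. These are divided difference weights, so they annihilate polynomials of degree at most $L$. Direct calculation gives $c_{\pm1}>0$ and

$$|c_{iT}|=\binom{L-1}{i}\frac1{i^2T^2-1},\qquad\text{whence}\qquad\sum_{i\ge1}iT|c_{iT}|\le2^{-L}.$$

The negative and positive parts have the same mass, which is at least 1. Normalize them to obtain $\nu_0$ and $\nu_1$, respectively. ∎

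**LEMMA 6.** (One stage of the construction.) *Let $\beta$, $r_n$ and $f_n$ be as in Theorem 1. Let $p$ be a $C^\infty$ density with compact support, $I$ a unit cube at distance greater than 1 from that support, and $0<\delta<1$. There is a $C^\infty$ density $f$, equal outside $I$ to $p/Z$ for a constant $Z\ge1$, such that*

$$\|f-p\|<\delta,\qquad\int_If\,\ell(f)^\beta<\delta,\tag{7}$$

*and such that one of the following holds for samples from $f$.*

(a) *$E\|f_n-f\|>r_ne_n^*/\delta$ for some $n>1/\delta$.*

(b) *$\int P(f_n(x)>0\text{ for all }n\in\mathcal N)f(x)\,dx<\delta$ for some finite set $\mathcal N$ of integers larger than $1/\delta$.*

PROOF. The construction depends on a large integer $N$. All asymptotic statements refer to $N\to\infty$ and are uniform in the level $j$ introduced below. Constants may depend on $K,d,\beta,p,I,\delta$, but not on $N$.

Fix a nonzero $C^\infty$ function $0\le\varphi\le1$ with compact support in $(0,1)^d$. On the unit cube put $\chi=\varphi-\int\varphi$, and let $\kappa=\int\chi\varphi>0$. For a cube $Q$, let $\varphi_Q,\chi_Q$ be these functions transferred to $Q$ by translation and dilation, and set to zero elsewhere.

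By (K), there is a $C_1$ with the following property. If $|\zeta|\le1$ and $\zeta$ has integral zero on each cube of a grid of side $w$, then

$$\Big|\int\zeta(x)K_h(x-y)\,dx\Big|\le C_1w/h\quad\text{for all }y,h.\tag{8}$$

To see this, subtract from $K_h(\cdot-y)$ its average on each cube. Put $B=18C_1/\kappa$ and $D=\sup p$, and define

$$L=N^2,\qquad R=2^{N^4},\qquad w_j=R^{-j},\qquad g=\frac{\delta}{8(\log N)^\beta},$$

$$M=\frac{\log N}{4D(2B)^d},\qquad n_j=\lfloor Mw_j^{-d}\rfloor\quad(1\le j\le N),\qquad\lambda=(g^2M)^{1/(d+4)}.$$

Since $\beta<1/2$, we have $\lambda\to\infty$. Since $\ell(n_j)\le6\log N$ for large $N$,

$$\lambda^2\ge c\,\rho_{n_j}(\beta).\tag{9}$$

*Step 1. Random densities.* Let $\mathcal Q_j$ be the partition of $I$ into cubes of side $w_j$. Let $Y_0$ be a fixed $C^\infty$ density supported in $I$. Given coefficients $\xi_Q\in[-1,8^L-1]$, put

$$Y_j=Y_{j-1}\Big(1+\sum_{Q\in\mathcal Q_j}\xi_Q\varphi_Q\Big),\qquad Z=1+g\int Y_N,\qquad f=\frac{p+gY_N}{Z}.$$

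Then $0\le Y_j\le C8^{N^3}=R^{o(1)}$ and $|\nabla Y_j|\le R^{o(1)}/w_j$. For $Q\in\mathcal Q_j$, put $y_Q=\int_QY_{j-1}$. Uniformly on $Q$,

$$Y_{j-1}=y_Qw_j^{-d}+O(R^{-1/2}),\qquad Y_j-Y_{j-1}=\xi_Qy_Qw_j^{-d}\varphi_Q+O(R^{-1/2}).\tag{10}$$

Under the prior $\Pi_j$, $1\le j\le N$, the coefficients are independent. They have law $\nu_1$ at levels $1,\dots,j$ and law $\nu_0$ at the remaining levels. Call $\xi$ *$j$-typical* if

$$\int Y_N\le2,\qquad\frac12\le\sum_{Q\in\mathcal Q_j}|\xi_Q|y_Q\le2,\qquad\|Y_N-Y_j\|\le\frac1N.\tag{11}$$

We claim that this has $\Pi_j$-probability $1-o(1)$. Given the levels before $i$, both $\int(Y_i-Y_{i-1})$ and $\sum_{Q\in\mathcal Q_i}|\xi_Q|y_Q$ are sums of $w_i^{-d}$ independent terms bounded by $R^{o(1)}w_i^d$. By Chebyshev's inequality, with probability $1-o(1)$ all these $2N$ sums are within $R^{-1/4}$ of their conditional means.

The first conditional mean has absolute value at most $2^{-L}\int Y_{i-1}$. Hence $\int Y_i=1+o(1)$ for all $i$ on this event. The second, for $i=j$, is $(1+o(1))\int Y_{j-1}$. This gives the first two parts of (11). The third follows from Markov's inequality, since $E\|Y_i-Y_{i-1}\|\le2^{-L}(1+2^{-L})^N$ for $i>j$.

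Every $j$-typical $\xi$ satisfies (7). Indeed, $\mu(I)\le2g$, $\|f-p\|\le4g$, and $\ell(f)\le4\log N$ on $I$.

*Step 2. A small smoothing factor does well.* Let $\xi$ be $j$-typical, and take $n=n_j$, $h=w_j/\lambda$. Since $K$ has mean zero, Taylor's formula and (11) show that convolution with $K_h$ changes $\sum_{Q\in\mathcal Q_j}\xi_Qy_Qw_j^{-d}\varphi_Q$ by at most $C\lambda^{-2}$ in $L_1$. It changes $p$ and $Y_{j-1}$ by $O(R^{-1/2})$. By (10) and (11),

$$b(h)\le Cg\lambda^{-2}+O(1/N).$$

The support of $f*K_h$ lies in a fixed bounded set. Therefore

$$v_n(h)\le C\int\Big(\frac{f*K_h}{nh^d}\Big)^{1/2}\le C\lambda^{d/2}M^{-1/2}=Cg\lambda^{-2}.$$

As $1/N=o(g\lambda^{-2})$, we conclude that

$$e_{n_j}^*\le Cg\lambda^{-2}.\tag{12}$$

*Step 3. Every large smoothing factor does badly.* For the same $\xi$, put $\zeta=\sum_{Q\in\mathcal Q_j}\operatorname{sgn}(\xi_Q)\chi_Q$. By (10), (11) and $Z\le5/4$,

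$$\int\zeta f\ge\frac gZ\Big(\frac\kappa2-o(1)\Big)\ge\frac{\kappa g}3.$$

With probability $1-o(1)$, a fraction at most $3g$ of the observations used in the kernel average lie in $I$. If $h\le1$, only these contribute to $\int\zeta f_{n'h}$. By (8), this integral is then at most $3gC_1/B=\kappa g/6$ for all $Bw_j<h\le1$. For $h>1$ it is at most $C_1w_j\le\kappa g/6$.

Let $F_j=\{H_{n_j}\le Bw_j\}$. We have shown that

$$E\|f_{n_j}-f\|\ge\frac{\kappa g}6\big(P(F_j^c)-o(1)\big).\tag{13}$$

Let $P_j$ be the joint law of $\xi\sim\Pi_j$ and a sample from $f$. Suppose that $P_j(F_j^c)>\delta/4$ for some $j$. Then $P(F_j^c)>\delta/5$ for some $j$-typical $\xi$. By (9), (12) and (13), the corresponding density satisfies

$$E\|f_{n_j}-f\|\ge c\,\rho_{n_j}(\beta)\,e_{n_j}^*.$$

Since $n_1\to\infty$, this gives (a) for large $N$. We may therefore assume that

$$P_j(F_j^c)\le\delta/4,\qquad1\le j\le N.\tag{14}$$

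*Step 4. The finer levels cannot be seen.* We show that the laws of $(X_1,\dots,X_{n_j})$ under $P_j$ and $P_N$ are $o(1)$ apart in total variation. Assume $j<N$.

Given $\xi$, take a Poisson process of intensity $2n_j(p+gY_N)$. It has at least $n_j$ points with probability $1-o(1)$, and $n_j$ of its points taken in random order form a sample from $f$. So it suffices to compare the laws of this process under the two priors.

Condition on levels $1,\dots,j$, which have the same law in both cases. The restrictions of the process to $I^c$ and to the cubes of $\mathcal Q_{j+1}$ are then independent. On $I^c$ the laws agree. On one such cube $Q$, the random intensity $\Lambda$ satisfies

$$\bar\Lambda:=\int_Q\Lambda\le2MR^{-d+o(1)}\le\tfrac12R^{-1/2}.$$

The probability density of having exactly $k$ points in $Q$, located at $x_1,\dots,x_k$, is

$$\frac1{k!}E\Big[e^{-\bar\Lambda}\prod_{i=1}^k\Lambda(x_i)\Big]=\sum_{s\ge0}\frac{(-1)^s}{k!\,s!}E\Big[\bar\Lambda^s\prod_{i=1}^k\Lambda(x_i)\Big].$$

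The expression inside the last expectation is a polynomial of degree at most $k+s$ in each coefficient. By independence and Lemma 5, the terms with $k+s\le L$ agree under the two priors. The total variation distance on $Q$ is thus at most $\sum_{q>L}R^{-q/2}/q!\le R^{-L/2}$. There are at most $R^{dN}$ cubes, and $L=N^2$. This proves the claim.

Together with (14), it gives

$$P_N(F_j^c)\le\delta/3,\qquad1\le j\le N.\tag{15}$$

*Step 5. Empty windows.* We now work under $P_N$. Let $\mu_p$ be the measure with density $p$. Put $n_0=0$, $U_0=\mathbb R^d$, and

$$U_j=\{x:f_{n_i}(x)>0\text{ for }1\le i\le j\},\qquad u_j=E\mu_p(U_j).$$

Let $O_j$ be the set of $x$ such that $|x-X_i|>Bw_j$ for all $n_{j-1}<i\le n_j$.

Condition on $\xi$ and the first $n_{j-1}$ observations. This fixes $U_{j-1}$. A point in the support of $p$ belongs to $O_j$ with conditional probability at least

$$(1-D(2Bw_j)^d)^{n_j}\ge\exp(-2D(2B)^dM)=N^{-1/2}.$$

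If $|x-y|>2Bw_j$, the events $x\in O_j$ and $y\in O_j$ have nonpositive conditional covariance, since the two windows are disjoint. So $\mu_p(U_{j-1}\cap O_j)$ has conditional mean at least $N^{-1/2}\mu_p(U_{j-1})$ and conditional variance $O(1/R)$. By (15),

$$E\big[1_{F_j}\mu_p(U_{j-1}\cap O_j)\big]\ge N^{-1/2}(u_{j-1}-\delta/3)-O(R^{-1/2}).$$

The points within $Bw_j$ of the first $n_{j-1}$ observations have $\mu_p$-measure $O(M/R)$. On $F_j$, the estimate $f_{n_j}$ vanishes at all other points of $O_j$. Therefore

$$u_j-\delta/3\le(1-N^{-1/2})(u_{j-1}-\delta/3)+O(R^{-1/2}),$$

and so $u_N\le\delta/3+e^{-\sqrt N}+O(NR^{-1/2})$.

For large $N$, some $N$-typical $\xi$ thus satisfies $E[\mu_p(U_N)\mid\xi]\le\delta/2$. Its density has $f\le p$ outside $I$ and $\mu(I)\le\delta/4$. Hence (b) holds with $\mathcal N=\{n_1,\dots,n_N\}$. ∎

**LEMMA 7.** (The gain from doubling the sample.) *Let $\varepsilon>0$. Along any sequence of pairs $(n,h)$ with $h\to0$ and $m=nh^d\to\infty$, we have $e^{\varepsilon m}(e_n(h)-e_{2n}(h))\to\infty$.*

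PROOF. Let $Y,Y'$ be independent copies of $f_{nh}(x)-f(x)$. Then

$$e_n(h)-e_{2n}(h)=\int\tfrac12E\big(|Y|+|Y'|-|Y+Y'|\big)\,dx.$$

For every $t>0$, the integrand is at least $tP(Y>t)P(Y<-t)$.

Fix a Lebesgue point $x$ with $f(x)>0$, and choose $0<\theta<1$ with $2^{d+2}\theta^2f(x)<\varepsilon$. Let $W=x+[-h,h]^d$ and $\pi=\mu(W)\sim2^df(x)h^d$. Define densities $f^\pm$ by multiplying $f$ by $1\pm\theta$ on $W$ and by $1\mp\theta\pi/(1-\pi)$ elsewhere.

Under $f^\pm$, the variable $f_{nh}(x)$ has mean tending to $(1\pm\theta)f(x)$ and variance $O(1/m)$. So the event $\{\pm Y>\theta f(x)/2\}$ eventually has probability at least $1/2$ under $f^\pm$. Under $f$, the likelihood ratio of the sample has second moment $(1+\theta^2\pi/(1-\pi))^n$. By the Cauchy–Schwarz inequality, eventually

$$P(\pm Y>\theta f(x)/2)\ge\tfrac14\exp(-2^{d+1}\theta^2f(x)m).$$

The integrand at $x$, multiplied by $e^{\varepsilon m}$, therefore tends to infinity. Apply Fatou's lemma. ∎

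**PROOF OF THEOREM 1.** Let $I_i=[0,1]^d+(3i,0,\dots,0)$, and let $p_0$ be a $C^\infty$ density supported in $I_0$. Obtain $p_i$ by applying Lemma 6 to $p_{i-1}$, $I_i$ and a number $\delta_i$.

Each of (a) and (b) is a strict inequality between functionals of $f$ that are continuous in $L_1$. Indeed, only finitely many observations are involved, and the errors are bounded by 2. The continuity of $e_n(h)$ in $f$ is uniform in $h$, so $e_n^*$ is continuous too. The inequality obtained at stage $i$ therefore holds for all densities within some distance $\tau_i>0$ of $p_i$.

Choose $\delta_i=2^{-i}\min(1,\tau_1,\dots,\tau_{i-1})$. Then $p_i$ converges in $L_1$ to a density $f$ that satisfies the inequalities of all stages. On $I_i$, this density is a constant multiple of $p_i$, with constant at most 1. It vanishes outside the cubes. Thus $f$ is $C^\infty$, and $f\in\mathcal F_\beta$ by (7).

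If (a) occurs at infinitely many stages, then A holds. Otherwise (b) occurs at infinitely many stages. In that case, for every $n_0$,

$$\int P(f_n(x)>0\text{ for all }n\ge n_0)f(x)\,dx=0,$$

which is B. ∎

**PROOF OF THEOREM 2.** We use the estimate of Section 2. Let $\Omega_n$ be the event that the concentration bounds of Lemma 3 hold for $n$ and $n'$, and that the last maximum in (4) is at most $\eta_n$. The class $\mathcal A$ has polynomial size and is independent of $\mu'$. By Hoeffding's inequality, $P(\Omega_n^c)=O(n^{-2})$. We work on $\Omega_n$, with $n$ large.

*Part A.* We have $e_n\le e_{n'}\le b+3v_n\le7e_n$. By (4) and Lemmas 1 and 3,

$$e_n(G)\le21e_n^*+O(\eta_n)\le22e_n^*.\tag{16}$$

Write $H_n=\lambda G$ and $\rho=\rho_n(\beta)$, so that $\ell(n)^{1/2-\beta}=\rho^{1+d/4}$. Lemmas 2 and 3 give

$$J_n(H_n)\le C\lambda^2e_n^*.$$

On the other hand, (5), which holds trivially if $H_n=G$, gives

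$$J_n(H_n)\le C\big(1+\rho^{1+d/4}\lambda^{-d/2}\big)e_n^*.$$

Use the first bound if $\lambda^2\le\rho$, and the second otherwise. In both cases $J_n(H_n)\le C\rho e_n^*$. The event $\Omega_n^c$ adds only $O(n^{-2})=o(e_n^*)$ to the mean.

*Part B.* Let $\mathcal H_n$ be the set of values that $H_n$ takes on $\Omega_n$. By (16) and Lemma 1(iv), $G\to0$ uniformly on $\Omega_n$. Hence $\sup\mathcal H_n\to0$. With $m_k$ as in Lemma 4, it suffices to show that for every $\varepsilon>0$,

$$\#\{k:m_k<M\}\le e^{2\varepsilon M}\quad\text{for all large integers }M.\tag{17}$$

Suppose that $2^k\le n<2^{k+1}$, $2\le M\le k$, and $nH_n^d<M$ for some sample in $\Omega_n$. Let $h$ be the first grid point with $nh^d\ge M$. Then $nh^d\le2M\le(\log n)^2$ and $h>H_n\ge G$. So (5) fails at $h$.

Put $s=s_n(G)$. By Lemma 1(ii), $s\ge c(nG^d)^{-1/2}\ge ck^{-1/2}$, which is much larger than $\eta_n$. Thus $S_n(G)\ge s/2$, and $V_n(G)+V_n(h)\le(2C_0+3)s$ by Lemma 1(i) and (iii). The failure of (5) implies

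$$\|f*K_h-f*K_G\|\ge2^{d+2}s+c\,\ell(n)^{1/2-\beta}M^{-1/2}.\tag{18}$$

We show that (18) can hold for only a few $k$. Let $A_i$ denote averaging over the dyadic cubes of side $2^{-i}$. Put

$$q=\lceil2\log_2M\rceil+2,\qquad i=\lfloor k/d\rfloor-q,\qquad i'=\lfloor k/d\rfloor+q.$$

For $z\in\{G,h\}$ we have $2^{-i'}/z\le1/M$ and $z2^i\le1/M$. By (K), $\|(f-A_{i'}f)*K_z\|\le C/M$. Since $A_if$ is a mixture of uniform densities on cubes, $\|(A_if)*K_z-A_if\|\le C/M$. Hence

$$\|f*K_h-f*K_G\|\le2\|A_{i'}f-A_if\|+C/M.\tag{19}$$

Let $a=2^{-1-d-qd}/M$. Call a dyadic cube $Q$ of side $2^{-i}$ *light* if $A_if<a$ on it. Then $n\mu(Q)<1/M$. At most $n$ cubes have $n\mu(Q)\ge1$, so the light cubes touching one of these have total mass at most $3^d/M$. For $x$ in any other light cube, $n\mu(x+[-2G,2G]^d)\le3^d$. By Lemma 1(ii), those cubes have total mass at most $2^ds$. The light cubes thus contribute at most $2^{d+1}s+C/M$ to $\|A_{i'}f-A_if\|$.

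For the remaining cubes, take $t>0$ and put

$$\tilde f=\min(f,t),\qquad\Phi(u)=(u+a)\log(1+u/a),\qquad\mathcal E_j=\int\Phi(A_j\tilde f).$$

The sequence $\mathcal E_j$ is nondecreasing, and $0\le\mathcal E_j\le1+\log(1+t/a)$. Let $u=A_i\tilde f$ and $v=A_{i'}\tilde f$. Since $\int\Phi'(u)(v-u)=0$ and $\Phi''(z)=1/(z+a)$,

$$\mathcal E_{i'}-\mathcal E_i\ge\int\frac{(v-u)^2}{2(u+v+a)}.$$

The cubes that are not light have total volume at most $1/a$, so $u+v+a$ has integral at most 3 over them. By the Cauchy–Schwarz inequality, they contribute at most $2\mu(f>t)+(6(\mathcal E_{i'}-\mathcal E_i))^{1/2}$ to $\|A_{i'}f-A_if\|$.

Substituting in (18) and (19), the terms in $s$ cancel, and we obtain

$$c\,\ell(n)^{1/2-\beta}M^{-1/2}\le C/M+4\mu(f>t)+5(\mathcal E_{i'}-\mathcal E_i)^{1/2}.\tag{20}$$

Now fix $\varepsilon>0$, let $M$ be large, and take $t=\exp(e^{\varepsilon M})$. As $f\in\mathcal F_\beta$,

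$$\mu(f>t)\le\ell(t)^{-\beta}\int_{f>t}f\,\ell(f)^\beta=o(M^{-\beta}).$$

If $k>e^{\varepsilon M}$ and $m_k<M$, then (20) applies, with $\ell(n)\ge\varepsilon M/2$. Its left side is at least a constant times $M^{-\beta}$. Therefore $\mathcal E_{i'}-\mathcal E_i\ge c'/M$, where $c'>0$ does not depend on $k$ or $M$.

On the other hand, the sum of $\mathcal E_{i'}-\mathcal E_i$ over all $k$ is at most $2qd(1+\log(1+t/a))=O(e^{\varepsilon M}\log M)$. Consequently

$$\#\{k:m_k<M\}\le e^{\varepsilon M}+O(e^{\varepsilon M}M\log M),$$

which proves (17).

*Part C.* Let $\beta=0$, and fix $\omega\ge2$. If $nH_n^d<\omega\ell(n)$ on $\Omega_n$, apply (18) with $M=\lceil\omega\ell(n)\rceil$. Its right side is bounded away from zero. Its left side is at most $b(h)+b(G)$, which tends to zero. So this cannot happen for large $n$. Since almost surely $\Omega_n$ occurs for all large $n$, (2) follows. ∎

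**PROOF OF THEOREM 3.** Let $\mathcal H_n=\{h:e_n(h)\le e_n^*+2(\log n)^{-2}\}$. By Lemma 1(iv), $h\to0$ and $nh^d\to\infty$ uniformly over $h\in\mathcal H_n$. Fix $\varepsilon>0$. By Lemma 7, for large $k$, $2^k\le n<2^{k+1}$ and $h\in\mathcal H_n$,

$$\exp(-\varepsilon nh^d)\le e_n(h)-e_{2n}(h)\le e^*_{2^k}-e^*_{2^{k+2}}+2(k\log2)^{-2}.$$

The right side is summable in $k$, because its first part telescopes. So Lemma 4 applies to these sets, and case A follows.

In case B, Lemmas 1 and 3 show that almost surely, for large $n$,

$$J_n(H_n)\le e_n^*+\eta_n+(\log n)^{-2}\to0.$$

If $h<n^{-2}$, then $f_{nh}$ vanishes outside a set of volume at most $2^d/n$. Hence $J_n(h)\ge1$ for all such $h$ once $n$ is large. If $h>1$, the argument for (6) gives $J_n(h)\ge c-|\psi_n(t)-\psi(t)|$, where $\psi_n$ is the empirical characteristic function. Thus almost surely $H_n\in[n^{-2},1]$ for large $n$. Lemma 3 then gives

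$$e_n(H_n)\le e_n^*+2\eta_n+(\log n)^{-2},$$

so that eventually $H_n\in\mathcal H_n$. Apply Lemma 4. ∎
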